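\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,float}
\usepackage[table]{xcolor}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\pa}{par}
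\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\g}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bh}{\bm h}
\newcommand{\bz}{\mathbf 0}

\begin{document}
\title{\bf The Price of Inexact Gradients: A Sharp Noise Threshold for Game Stationarity in Nonconvex-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\ell$-smooth nonconvex-concave minimax problems with dual diameter $D$ and initial gap $\Delta$ when every gradient carries an adversarial error of norm at most $\delta$. For $\eps\le\min\{\ell D,\Delta/D\}$ and $\delta\le\eps/120$, we show that the dimension-free randomized query complexity of finding an $\eps$-game-stationary point is $\exp(\Theta(\delta^2\ell D/\eps^3))$, up to a polynomial factor. Hence, for fixed $\ell,D,\Delta$, polynomially many queries suffice in this range if and only if $\delta=\cO(\eps^{3/2}\sqrt{\log(1/\eps)})$. Nonconvex minimization, by comparison, tolerates errors proportional to $\eps$ with no loss in rate. The upper bound is attained by \emph{Perturbed Smoothed Averaging}, a randomized method that makes progress even when the gradient of the smoothed value function cannot be estimated. The lower bound already holds in polynomial dimension, and even when the oracle returns the exact gradient of a nearby smooth function.
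\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the smooth nonconvex-concave (NC-C) problem
\begin{equation}\label{eq:prob}
\min_{\x\in\cX}\max_{\y\in\cY}f(\x,\y),
\end{equation}
where $\cX$ is closed and convex, $\cY$ is compact and convex, and $f$ is $\ell$-smooth and concave in $\y$. Distributionally robust learning and the minimization of the worst of several nonconvex losses take this form. Approximate solutions are judged either by game stationarity (GS), which bounds the first-order residuals of both players, or by optimization stationarity (OS), which concerns the value function.

With exact gradients the problem is well understood. The fastest methods regularize both variables \citep{lin2020near,ostrovskii2021efficient}. \citet{li2026smoothing} separate the effects of the two regularizers, \emph{smoothing} \citep{zhang2020single} and \emph{dual perturbation}. They explain why GS is reached faster than OS: a perturbation of order $\eps$ is affordable for $\eps$-GS, while $\eps$-OS allows only order $\eps^2$. \citet{pan2026optimal} then proved that the deterministic complexities are $\Theta(\eps^{-5/2})$ and $\Theta(\eps^{-3})$, and \citet{zhang2026single} attained these rates with a single loop. See also \citet{wu2026lower}, who treat OS with exact and with unbiased stochastic gradients.

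Gradients that are quantized, computed by an inner solver, or estimated from corrupted data have errors that do not average out. The standard model allows an arbitrary error of norm at most $\delta$ at each query. It has been studied for convex problems \citep{daspremont2008smooth,devolder2014first} and for nonconvex minimization \citep{shyam2026limits}, and \citet{vasin2025solving} treat relative errors in minimization and min-max problems. In unconstrained nonconvex minimization such errors are harmless: gradient descent keeps its $\cO(\eps^{-2})$ rate whenever $\delta\le\eps/4$.

For \eqref{eq:prob} the usual argument gives much less. After a dual perturbation of size $r_{\y}$, an error $\delta$ leaves the value of the inner problem uncertain by about $\delta^2/r_{\y}$, whereas an outer step gains about $\eps^2/\ell$. With $r_{\y}$ of order $\eps$, descent is guaranteed only for $\delta\lesssim\eps^{3/2}$. Yet a game-stationary point can still be \emph{recognized} when $\delta$ is a small multiple of $\eps$.

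\vskip5pt
\noindent\textbf{Our contributions.}
The gap between these two noise levels leads to our first question.
\begin{enumerate}[label=(Q1)]
\item \textbf{Can game-stationary points be found efficiently under errors much larger than $\eps^{3/2}$?}
\end{enumerate}
They cannot. Let $D$ bound the diameter of $\cY$, let $\Delta$ bound the initial gap, and put
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{\delta^2\ell D}{\eps^3}.
\end{equation}
If $\delta\le\eps$, $\Delta\ge\eps D$, and $\Lambda$ exceeds a universal constant, then every randomized algorithm needs $2^{\Omega(\Lambda)}$ queries to find an $\eps$-GS (Theorem~\ref{thm:lower}). The hard instances have dimension polynomial in $\ell D/\eps$, so a polynomial dependence on the dimension does not help.

Exponential lower bounds are known for \emph{nonconcave} inner problems, with coupled constraints \citep{daskalakis2021complexity} and with product constraints \citep{bernasconi2026queries}. They are also known for convex minimization from erroneous function values, where the tolerable error shrinks with the dimension \citep{singer2015information,risteski2016algorithms}. In our instances the objective is exactly concave in $\y$, and the threshold does not involve the dimension. The second question is what can be done above this threshold.
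\begin{enumerate}[label=(Q2)]
\item \textbf{Is there a dimension-free algorithm for errors as large as a constant times $\eps$, and what is the true complexity?}
\end{enumerate}
We introduce \emph{Perturbed Smoothed Averaging}. For $\eps\le\ell D$ and every $\delta\le\eps/120$, it finds an $\eps$-GS with probability at least $2/3$. Its cost exceeds the $\eps^{-5/2}$ rate by a factor $2^{\cO(\Lambda)}$ and two logarithms (Theorem~\ref{thm:upper}), so the two exponents agree up to a constant factor. The method does not try to identify a descent direction. It builds a distribution over $2^{\cO(1+\Lambda)}$ nearby points, and dual concavity certifies that the smoothed value function decreases \emph{on average} over them. To our knowledge, neither a superpolynomial lower bound nor a dimension-free algorithm was previously available in this range of errors.

Optimization stationarity has no such intermediate range. For fixed $\ell,D,\Delta$ and small $\eps$, it passes from efficiently solvable to unsolvable at $\delta=\Theta(\eps^2)$ (Proposition~\ref{prop:os}). Table~\ref{tab:main} collects the results.

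\begin{table}[H]
\centering\small
\begin{tabular}{lcc}
\toprule
Gradient error & Optimization stationarity & Game stationarity\\
\midrule
$\delta=0$, deterministic \citep{pan2026optimal} & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-5/2})$\\
\rowcolor{gray!15} $\delta\le c\eps^2$ & $\widetilde\cO(\eps^{-3})$ & $\widetilde\cO(\eps^{-5/2})$\\
\rowcolor{gray!15} $C\eps^2\le\delta\le\eps^{3/2}$ & impossible & $\widetilde\cO(\eps^{-5/2})$\\
\rowcolor{gray!15} $\eps^{3/2}\le\delta\le C\eps^{3/2}\sqrt{\log(1/\eps)}$ & impossible & $\eps^{-\cO(1)}$\\
\rowcolor{gray!15} $C\eps^{3/2}\sqrt{\log(1/\eps)}\le\delta\le\eps/120$ & impossible & $\exp(\Theta(\delta^2/\eps^3))$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of queries as $\eps\to0$. The parameters $\ell,D,\Delta$ are fixed, and all constants may depend on them. The shaded rows are proved here.}
\label{tab:main}
\end{table}

\noindent\textbf{Notation.}
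Vectors are bold and norms are Euclidean. For a closed convex set $\mathcal C$, we write $\proj_{\mathcal C}$ for the projection and $N_{\mathcal C}$ for the normal cone. We set $t_+:=\max\{t,0\}$. The symbols $\cO,\Omega,\Theta$ hide universal constants unless $\ell,D,\Delta$ are said to be fixed. The symbol $\widetilde\cO$ also hides logarithmic factors.

\vskip5pt
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:pre} fixes the model and recalls the regularized surrogate. Section~\ref{sec:main} states the algorithm and the results. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:close} lists open questions. The appendix contains the auxiliary proofs.

\section{Preliminaries}\label{sec:pre}
The sets $\cX$ and $\cY$ lie in Euclidean spaces of arbitrary finite dimension.

\begin{assumption}[$\ell$-smoothness]\label{ass:smooth}
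The function $f$ is continuously differentiable near $\cX\times\cY$, and $\nabla f$ is $\ell$-Lipschitz on $\cX\times\cY$.
\end{assumption}

\begin{assumption}\label{ass:concave}
The function $f(\x,\cdot)$ is concave for every $\x\in\cX$. The set $\cY$ contains $\bz$ and has diameter at most $D$. The value function $\Phi(\x):=\max_{\y\in\cY}f(\x,\y)$ satisfies $\Phi(\x^0)-\inf_{\cX}\Phi\le\Delta$ at a given point $\x^0\in\cX$.
\end{assumption}

We use the stationarity notions of \citet{li2026smoothing}.

\begin{definition}[Stationary points]\label{def:stat}
\leavevmode
\begin{enumerate}[(i)]
\item A point $\x\in\cX$ is an $\eps$-OS if $\|\prox(\x)-\x\|\le\frac{\eps}{2\ell}$, where $\prox(\x):=\argmin_{\x'\in\cX}\{\Phi(\x')+\ell\|\x'-\x\|^2\}$.
\item A pair $(\x,\y)\in\cX\times\cY$ is an $\eps$-GS if
\[
\dist(\bz,\nabla_{\x}f(\x,\y)+N_{\cX}(\x))\le\eps\quad\text{and}\quad
\dist(\bz,-\nabla_{\y}f(\x,\y)+N_{\cY}(\y))\le\eps .
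\]
\end{enumerate}
\end{definition}

By concavity, every $\eps$-GS satisfies the weaker conditions
\begin{equation}\label{eq:weak}
\dist(\bz,\nabla_{\x}f(\x,\y)+N_{\cX}(\x))\le\eps\quad\text{and}\quad\Phi(\x)-f(\x,\y)\le\eps D .
\end{equation}

\begin{definition}[Inexact oracle and complexity]\label{def:oracle}
A \emph{$\delta$-oracle} answers a query $(\x,\y)\in\cX\times\cY$ with a vector $\g=(\g_{\x},\g_{\y})$ such that $\|\g-\nabla f(\x,\y)\|\le\delta$. The answer may depend on earlier queries. An algorithm knows $\cX,\cY,\x^0,\ell,D,\Delta,\eps,\delta$, and is charged only for queries. We write $Q(\eps,\delta)$ for the smallest query budget with which some randomized algorithm returns an $\eps$-GS with probability at least $2/3$, for every problem satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:concave} and every $\delta$-oracle.
\end{definition}

\subsection{Smoothing and Dual Perturbation}
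Fix $0<r_{\y}\le\ell/2$. We use the surrogate of \citet{li2026smoothing} with smoothing parameter $2\ell$:
\[
F(\x,\y,\z):=f(\x,\y)+\ell\|\x-\z\|^2-\frac{r_{\y}}2\|\y\|^2 .
\]
The center $\z$ need not belong to $\cX$. Define
\[
d(\y,\z):=\min_{\x\in\cX}F(\x,\y,\z),\qquad
\x(\y,\z):=\argmin_{\x\in\cX}F(\x,\y,\z),\qquad
p(\z):=\max_{\y\in\cY}d(\y,\z),
\]
and let $\bar\Delta:=\Delta+r_{\y}D^2/2$. The following facts are standard; Appendix~\ref{app:basic} checks the constants.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:concave}, the following hold.
\begin{enumerate}[(i)]
\item $F(\cdot,\y,\z)$ is $\ell$-strongly convex, and $\|\x(\y,\z)-\x(\y',\z')\|\le\|\y-\y'\|+2\|\z-\z'\|$.
\item $d(\cdot,\z)$ is $r_{\y}$-strongly concave, with $2\ell$-Lipschitz gradient $\nabla_{\y}f(\x(\y,\z),\y)-r_{\y}\y$.
\item $F(\cdot,\cdot,\z)$ has a unique saddle point $(\x^\star(\z),\y^\star(\z))$, and its value is $p(\z)$. Moreover, $p(\x^0)-\inf p\le\bar\Delta$ and
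\[
\|\x(\y,\z)-\x^0\|\le R(\z):=D+\sqrt{\bar\Delta/\ell}+2\|\z-\x^0\| .
\]
\end{enumerate}
\end{lemma}

\subsection{Inexact Inner Solvers}
The next lemma records what convex optimization achieves with a $\delta$-oracle. Part (ii) rests on the observation of \citet{daspremont2008smooth} that gradient errors need not accumulate in an accelerated method on a bounded set. A proof is in Appendix~\ref{app:inner}.

\begin{lemma}\label{lem:inner}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:concave} hold, let $\delta>0$, and put $L_{\z}:=\log(2+\ell R(\z)/\delta)$. There are deterministic procedures with the following guarantees.
\begin{enumerate}[(i)]
\item $\textsc{Primal}(\y,\z)$ uses $\cO(L_{\z})$ queries and returns $\hat\x\in\cX$ with $\|\hat\x-\x(\y,\z)\|\le2\delta/\ell$. If $\g$ is the answer to a query at $(\hat\x,\y)$, then $\|\g_{\y}-r_{\y}\y-\nabla_{\y}d(\y,\z)\|\le3\delta$, and the point
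\begin{equation}\label{eq:xplus}
\x^+:=\proj_{\cX}\Bigl(\hat\x-\tfrac1{3\ell}\bigl(\g_{\x}+2\ell(\hat\x-\z)\bigr)\Bigr)
\end{equation}
satisfies $\|\x^+-\hat\x\|\le4\delta/\ell$.
\item $\textsc{Dual}(\z)$ uses $\cO(\sqrt{\ell/r_{\y}}\,L_{\z}^2)$ queries and returns $\y\in\cY$ with
\[
d(\y,\z)\ge p(\z)-\Xi,\qquad\text{where }\ \Xi:=864\,\delta^2/r_{\y}.
\]
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}
We first describe the algorithm and then state its complexity together with the matching lower bound.

\subsection{Perturbed Smoothed Averaging}
When $\Xi$ is much larger than $\eps^2/\ell$, the output $\y$ of $\textsc{Dual}(\z)$ is too inaccurate for descent: a step from $\z$ toward $\x(\y,\z)$ may increase $p$. We take this step anyway, solve again at the new center, and average the two dual points. Averaging gains an amount of order $\eps^2/\ell$, however inaccurate the two points are. Repeating the construction recursively accumulates enough gain to cover $\Xi$.

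\begin{algorithm}[H]
\caption{$\textsc{Average}(k,\z)$}\label{alg:avg}
\lIf{$k=0$}{\Return $(\textsc{Dual}(\z),\ \text{the point mass at }\z)$}
$(\y,\pi)=\textsc{Average}(k-1,\z)$\;
$\hat\x=\textsc{Primal}(\y,\z)$, and let $\g$ be the answer to a query at $(\hat\x,\y)$\;
define $\x^+$ by \eqref{eq:xplus} and $\y^+=\proj_{\cY}\bigl(\y+\frac1{2\ell}(\g_{\y}-r_{\y}\y)\bigr)$\;
\lIf{$\|\y^+-\y\|\ge\frac{\eps}{20\ell}$}{\Return $(\y^+,\pi)$}
\lIf{$\|\hat\x-\z\|<\frac{\eps}{4\ell}$}{\textbf{halt} the whole computation and output $(\x^+,\y^+)$}
$\z'=\z+\frac{\eps}{15\ell}\cdot\frac{\hat\x-\z}{\|\hat\x-\z\|}$ and $(\y',\pi')=\textsc{Average}(k-1,\z')$\;
\Return $\bigl(\frac12(\y+\y'),\ \frac12(\pi+\pi')\bigr)$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{Perturbed Smoothed Averaging}\label{alg:main}
\KwData{$\z^0=\x^0$, recursion depth $K$, and number of rounds $T$}
\For{$t=0,\dots,T-1$}{
$(\y^t,\pi^t)=\textsc{Average}(K,\z^t)$\;
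draw $\z^{t+1}$ from the distribution $\pi^t$\;
}
report failure\;
\end{algorithm}

\subsection{Complexity Results and their Tightness}

\begin{condition}[Parameters]\label{con:par}
Replace $\delta$ by $\max\{\delta,\ \eps^{3/2}/(120\sqrt{\ell D})\}$, and set
\[
r_{\y}=\frac{\eps}{2D},\qquad\gamma=\frac{\eps^2}{800\ell},\qquad K=1+\Bigl\lceil\frac{\Xi}{\gamma}\Bigr\rceil,\qquad T=\Bigl\lceil\frac{3\bar\Delta}{\gamma}\Bigr\rceil .
\]
\end{condition}

\begin{theorem}[Complexity of Perturbed Smoothed Averaging]\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:concave} hold, let $0<\eps\le\ell D$, and let $\delta\le\eps/120$. Run Algorithm~\ref{alg:main} under Condition~\ref{con:par} with any $\delta$-oracle. Every pair that it outputs is an $\eps$-GS, and it reports failure with probability at most $1/3$. With $\Lambda$ as in \eqref{eq:Lambda}, the number of queries is
\[
\cO\left(\frac{\ell^{3/2}D^{1/2}(\Delta+\eps D)}{\eps^{5/2}}\,\log^2\Bigl(2+\frac{\ell(\Delta+\eps D)}{\eps^2}\Bigr)\right)\cdot2^{\cO(\Lambda)} .
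\]
\end{theorem}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $0<\delta\le\eps$, $\Delta\ge\delta^2D/\eps$, and $m:=\lfloor c\Lambda\rfloor\ge1$. Then there are sets $\cX,\cY$ in dimension $\cO((\ell D/\eps)^5)$, a point $\x^0$, and a distribution over pairs of functions $(f,\tilde f)$ such that:
\begin{enumerate}[(i)]
\item $f$ satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:concave}.
\item $\tilde f$ is $\ell$-smooth and $\|\nabla\tilde f-\nabla f\|\le\delta$ on $\cX\times\cY$.
\item Every randomized algorithm that makes at most $2^m$ queries to $\nabla\tilde f$ outputs a point satisfying \eqref{eq:weak} for $f$ with probability at most $2^{-m}$. In particular, this bounds its probability of finding an $\eps$-GS of $f$.
\end{enumerate}
\end{theorem}

The two theorems immediately give the threshold, including its logarithmic factor.

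\begin{corollary}[Noise threshold]\label{cor:threshold}
Fix $\ell,D,\Delta>0$, and let $\eps\to0$ with $\delta=\delta(\eps)\le\eps/120$.
\begin{enumerate}[(i)]
\item $Q(\eps,\delta)$ is bounded by a polynomial in $1/\eps$ if and only if $\delta=\cO(\eps^{3/2}\sqrt{\log(1/\eps)})$.
\item If $\Lambda\ge\log(1/\eps)$, then $\log Q(\eps,\delta)=\Theta(\Lambda)$.
\end{enumerate}
\end{corollary}

\begin{remark}
(i) If $\delta$ is a fixed fraction of $\eps$, no larger than $1/120$, the complexity is $\exp(\Theta(1/\eps))$.
(ii) The proof of Theorem~\ref{thm:lower} allows each query to reveal the germ of $\tilde f$ at the query point. Values and higher derivatives of $\tilde f$ therefore do not help.
(iii) In the hard instance, $\cY$ is a ball and $\cX$ is the product of a ball and a polytope with exponentially many vertices. Both sets are known to the algorithm, and computations with them are free.
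\end{remark}

For comparison we record the behavior of OS, which follows from standard arguments (Appendix~\ref{app:os}).

\begin{proposition}[Optimization stationarity]\label{prop:os}
Consider problems satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:concave}, with $0<\eps\le\ell D/4$ and $\Delta\ge2\eps^2/\ell$. There is a universal constant $c'>0$ such that:
\begin{enumerate}[(i)]
\item If $\delta\le c'\eps^2/(\ell D)$, an $\eps$-OS can be found deterministically with $\widetilde\cO(\ell^2D\Delta/\eps^3)$ queries.
\item If $\delta\ge4\eps^2/(\ell D)$, no algorithm finds an $\eps$-OS with worst-case success probability above $1/2$, whatever its number of queries.
\end{enumerate}
\end{proposition}

\section{Convergence Analysis}\label{sec:upper}
Throughout this section the hypotheses of Theorem~\ref{thm:upper} hold. The enlargement of $\delta$ in Condition~\ref{con:par} preserves $\delta\le\eps/120$ and increases $\Lambda$ by less than one. Our Lyapunov function is $p$. The analysis rests on the following inequality, which makes no accuracy assumption on $\y$ or $\y'$.

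\begin{lemma}[Averaging inequality]\label{lem:avg}
For all $\y,\y'\in\cY$ and all centers $\z,\z'$,
\[
d\Bigl(\frac{\y+\y'}2,\z\Bigr)\ge\frac{d(\y,\z)+d(\y',\z')}2+\ell\langle\x(\y,\z)-\z,\ \z'-\z\rangle-\frac{3\ell}2\|\z'-\z\|^2 .
\]
\end{lemma}
\begin{proof}
Write $\x_1=\x(\y,\z)$ and $\bh=\z'-\z$. For every $\x\in\cX$, strong convexity gives
\[
F(\x,\y,\z)\ge d(\y,\z)+\tfrac\ell2\|\x-\x_1\|^2 .
\]
Changing the center in the definition of $F$ gives
\[
F(\x,\y',\z)=F(\x,\y',\z')+2\ell\langle\x-\z,\bh\rangle-\ell\|\bh\|^2
\ge d(\y',\z')+2\ell\langle\x-\z,\bh\rangle-\ell\|\bh\|^2 .
\]
We add the two bounds, and use the concavity of $F(\x,\cdot,\z)$ together with
$\frac\ell2\|\x-\x_1\|^2+2\ell\langle\x-\x_1,\bh\rangle\ge-2\ell\|\bh\|^2$. This yields
\[
2F\Bigl(\x,\frac{\y+\y'}2,\z\Bigr)\ge d(\y,\z)+d(\y',\z')+2\ell\langle\x_1-\z,\bh\rangle-3\ell\|\bh\|^2 .
\]
Minimizing over $\x$ proves the claim.
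\end{proof}

\begin{lemma}[Basic descent estimate]\label{lem:descent}
If $\textsc{Average}(k,\z)$ returns $(\bar\y,\bar\pi)$ without halting, then
\begin{equation}\label{eq:inv}
d(\bar\y,\z)\ge\E_{\bar\pi}[p]-\Xi+k\gamma .
\end{equation}
In particular, $\E_{\bar\pi}[p]\le p(\z)-\gamma$ when $k=K$.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ is Lemma~\ref{lem:inner}(ii). For $k\ge1$ the procedure can return in two ways.

Suppose it returns $(\y^+,\pi)$, and put $s=\|\y^+-\y\|\ge\eps/(20\ell)$. The projection inequality gives $\langle\g_{\y}-r_{\y}\y,\y^+-\y\rangle\ge2\ell s^2$. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:inner}(i),
\[
d(\y^+,\z)-d(\y,\z)\ge2\ell s^2-3\delta s-\ell s^2\ge\tfrac\ell2s^2\ge\gamma,
\]
where we used $3\delta\le\eps/40\le\ell s/2$. The induction hypothesis for $(\y,\pi)$ now gives \eqref{eq:inv}.

Suppose it returns the two averages. Then $\|\hat\x-\z\|\ge\eps/(4\ell)$. Hence the component of $\x(\y,\z)-\z$ in the direction of $\z'-\z$ is at least $\eps/(4\ell)-2\delta/\ell\ge\eps/(5\ell)$. By Lemma~\ref{lem:avg},
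\[
d(\bar\y,\z)-\frac{d(\y,\z)+d(\y',\z')}2\ge\frac{\eps^2}{75\ell}-\frac{\eps^2}{150\ell}\ge\gamma .
\]
Averaging the induction hypotheses for $(\y,\pi)$ and $(\y',\pi')$ gives \eqref{eq:inv}.

The last claim follows from $d(\bar\y,\z)\le p(\z)$ and $K\gamma\ge\Xi+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} Suppose the computation halts. Then $\|\y^+-\y\|<\eps/(20\ell)$, $\|\hat\x-\z\|<\eps/(4\ell)$, and $\|\x^+-\hat\x\|\le4\delta/\ell$. Consequently $\|\nabla f(\x^+,\y^+)-\g\|\le5\delta+\eps/20$. The two projections give
\[
3\ell(\hat\x-\x^+)-\g_{\x}-2\ell(\hat\x-\z)\in N_{\cX}(\x^+),\qquad
2\ell(\y-\y^+)+\g_{\y}-r_{\y}\y\in N_{\cY}(\y^+).
\]
So the primal residual at $(\x^+,\y^+)$ is at most $5\delta+\eps/20+12\delta+\eps/2\le\eps$. The dual residual is at most $5\delta+\eps/20+\eps/10+r_{\y}D\le\eps$.

\emph{Success probability.} Let $S\le T$ be the number of rounds completed without halting, and freeze the sequence $\z^t$ after a halt. The point $\z^{t+1}$ is drawn after all oracle answers of round $t$ are fixed. Thus, by Lemma~\ref{lem:descent}, each completed round decreases $p$ by at least $\gamma$ in conditional expectation. It follows that
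\[
\gamma\,\E[S]\le p(\x^0)-\E[p(\z^T)]\le\bar\Delta .
\]
Failure means $S=T$, which has probability at most $\bar\Delta/(\gamma T)\le1/3$.

\emph{Number of queries.} Put $B=\ell(\Delta+\eps D)/\eps^2$, so that $B\ge\ell D/\eps\ge1$. We have $T=\cO(B)$ and $\Xi/\gamma=\cO(\Lambda)$, and hence $K=\cO(1+\Lambda)=\cO(B)$. Every center that is visited lies within $TK\eps/(15\ell)$ of $\x^0$. Since $\eps/\delta=\cO(\sqrt B)$, we get $L_{\z}=\cO(\log(2+B))$ at all of them. A round makes fewer than $2^{K+1}$ calls to \textsc{Average}. Apart from its recursive calls, each costs $\cO(\sqrt{\ell D/\eps}\,\log^2(2+B))$ queries. Multiplying these bounds finishes the proof.
\end{proof}

\section{Tight Analysis}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. As in the zero-chain method \citep{carmon2020lower}, we hide a sequence of random directions and let each query advance by one position. The usual chains spend a fixed amount of the initial gap at each position, so their length is polynomial. Our chain has length $2^m$ and gap $\cO(m)$. It has three components.
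\begin{enumerate}[(i)]
\item A primal variable $\w$ is coupled to $\y$ through $-\frac12\|\y-\w\|^2$. Stationarity in $\w$ then imposes accurate constraints on individual coordinates of $\y$, although the dual tolerance is loose. Letting one player copy the other is a familiar device in min-max hardness proofs \citep{daskalakis2021complexity,bernasconi2026product}.
\item These constraints implement \emph{gates}, which say that a large coordinate at position $i$ forces a large coordinate at position $i+1$. Only $\cO(m)$ gates are switched on at a time.
\item A second primal variable $\bu$ chooses the gates. It runs a binary search for a position where a large coordinate is followed by a small one. The search succeeds, and contradicts a gate, unless the last coordinate is large.
\end{enumerate}
The search reads $\cO(m)$ coordinates of $\y$, so the exact dual gradient reveals directions far ahead in the chain. This part of the gradient has norm $\cO(\sqrt m)$, and it is what the oracle error removes.

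\subsection{The Hard Instance}
Let $M=2^m$ and $n=m+1$. Let $\omega>0$ be a sufficiently small universal constant. In Lemmas~\ref{lem:reg} and~\ref{lem:key}, the constants hidden by $\cO(\cdot)$ do not depend on $\omega$. Fix a radius $\rho$, a coherence level $\mu$, and a dimension $N$ with
\begin{equation}\label{eq:params}
\rho^2\ge\frac n\omega,\qquad\mu=\frac{\omega}{n\rho^2},\qquad N=\Bigl\lceil\frac{20n}{\mu^2}\Bigr\rceil .
\end{equation}
In particular, $\mu n^2\le\omega$ and $\mu\rho^2\le\omega$. Let $\cB$ be the ball of radius $\rho$ about the origin of $\R^N$.

\paragraph{The tree.}
Let $\cT$ be the binary tree of dyadic subintervals of $I_0=(0,M]$, whose leaves have length one. Write $\pa(I)$ for the parent of $I$. Each node $I=(i,j]$ owns two \emph{markers} $I^-$ and $I^+$, with positions $\pos(I^-)=i$ and $\pos(I^+)=j$. Markers of different nodes are distinct even if their positions agree. There are fewer than $4M$ markers.

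\paragraph{The vectors.}
Call a family of unit vectors \emph{incoherent} if distinct members have inner product at most $\mu$ in absolute value. If $\bb$ is uniform on $\{\pm N^{-1/2}\}^N$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\mathbb P\bigl(|\langle\bb,\bv\rangle|>\mu\|\bv\|\bigr)\le2e^{-10n}\qquad\text{for every fixed }\bv\in\R^N .
\end{equation}
Thus $4M$ independent vectors of this kind are incoherent with probability at least $1/2$. Fix an incoherent family $(\ba_I)_{I\in\cT}$, which is public. Let $(\bb_\alpha)$ be an incoherent family indexed by the markers, which will be hidden. We abbreviate
\[
u_I=\langle\ba_I,\bu\rangle,\qquad w_\alpha=\langle\bb_\alpha,\w\rangle,\qquad y_\alpha=\langle\bb_\alpha,\y\rangle .
\]
The search variable ranges over the polytope
\[
\cU:=\operatorname{conv}\Bigl\{\textstyle\sum_{I\supseteq J}\ba_I:\ J\in\cT\Bigr\}.
\]
Each $\bu\in\cU$ is represented by a probability distribution on the nodes $J$. Fix one, and let $q_I$ be the probability that $J\subseteq I$. Then $q_{I_0}=1$, $q_I\le q_{\pa(I)}$, and
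\begin{equation}\label{eq:flow}
\bu=\sum_Iq_I\ba_I,\qquad\sum_Iq_I\le n,\qquad|u_I-q_I|\le n\mu\le0.01 .
\end{equation}

\paragraph{Scalar functions.}
Fix the constants $A=10^{10}$, $c_1=4A$, $c_2=16c_1^2$, and $\kappa=1/(8c_2)$. Let $e$ and $\varphi$ be nondecreasing functions from $\R$ to $[0,1]$ whose derivatives are Lipschitz and at most $15$. We require that $e$ rises from $0$ to $1$ on $[0.1,0.2]$ and that $\varphi$ rises from $0$ to $1$ on $[0.3,0.4]$. Rescaled copies of $3t^2-2t^3$ have these properties. Define
\begin{align*}
H(t)&=\max_{0\le\theta\le1}\{\theta t-\theta^2/2\},&
U_c(t)&=12c^2\tanh\frac{t}{12c}\quad(c\ge1),\\
\sigma(t)&=3000\tanh\frac{\kappa H(t/\kappa-1)}{3000},&
\tau(t)&=30\Bigl(1+\tanh\frac t3\Bigr).
\end{align*}
The function $H$ is convex, vanishes for $t\le0$, and satisfies $H(t)\ge t-\frac12$ and $0\le H'\le1$. Using $|\tanh''|\le1$ and $\tanh t\ge3t/4$ on $[0,1]$, one obtains
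\begin{gather}
|U_c(t)|\le\min\{c|t|,12c^2\},\qquad U_c(1)\ge3c/4,\qquad|U_c''|\le1/12,\label{eq:U}\\
0\le\sigma\le3000,\quad\sigma=0\text{ on }(-\infty,\kappa],\quad4\sigma(t)\ge3\min\{t,1\}-4.5\kappa,\quad\sigma''\ge-\tfrac1{3000}\ \text{a.e.},\label{eq:sigma}\\
0\le\tau\le60,\qquad\tau'\ge0,\qquad\tau'\ge4\text{ on }[-3,3].\label{eq:tau}
\end{gather}

\paragraph{Gates and rewards.}
For $I\in\cT$, consider the markers owned by $I$ and by its children, at most six in all. Let $\cP_I$ be the set of ordered pairs $(\alpha,\beta)$ of these markers with $\pos(\beta)\le\pos(\alpha)+1$. The pairs $(\alpha,\alpha)$ are included. The \emph{gate} and the \emph{reward} of $I$ are
\[
G_I(\w,\y)=\sum_{(\alpha,\beta)\in\cP_I}\sigma(y_\alpha)\tau(w_\beta),\qquad
V_I(\y)=H\bigl(U_{c_1}(y_{I^-})-U_{c_2}(y_{I^+})-1\bigr).
\]
Note that $0\le G_I\le36\cdot3000\cdot60<10^7$ and $0\le V_I=\cO(1)$.

\begin{example}\label{ex:hard}
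For $\x=(\bu,\w)\in\cU\times\cB$ and $\y\in\cB$, let
\[
\Psi(\x,\y)=-\frac12\|\y-\w\|^2+W(\w)+\frac A2\|\bu\|^2-C(\bu,\w,\y),
\]
where $W(\w)=\sum_\alpha(-w_\alpha-\kappa)_+^2$ and
\[
C(\bu,\w,\y)=\tau(w_{I_0^-})+\sum_{I}e(u_I)\,G_I(\w,\y)+\sum_{I\ne I_0}\varphi(u_{\pa(I)})\,(1+u_I)\,V_I(\y).
\]
Put $\zeta=100\kappa/\rho\le\kappa$ and $\chi(t)=\zeta H(t/\zeta-1)-\zeta H(-t/\zeta-1)$. The function $\widetilde\Psi$ is obtained from $\Psi$ by replacing $y_{I^\pm}$ with $\chi(y_{I^\pm})$ inside every reward $V_I$.
\end{example}

The function $\chi$ vanishes on $[-\zeta,\zeta]$. It satisfies $|\chi(t)-t|\le2\zeta$ and $0\le\chi'\le1$, and $\chi'$ is $(1/\zeta)$-Lipschitz.

\begin{lemma}[Regularity]\label{lem:reg}
There is a universal constant $\ell_0$ such that the following hold on the domain of Example~\ref{ex:hard}.
\begin{enumerate}[(i)]
\item $\Psi(\x,\cdot)$ is concave.
\item The maps $(\x,\y')\mapsto\Psi(\x,\zeta\y')$ and $(\x,\y')\mapsto\widetilde\Psi(\x,\zeta\y')$ are $\ell_0$-smooth.
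\item $\|\nabla_{\x}\widetilde\Psi-\nabla_{\x}\Psi\|=\cO(\zeta\sqrt n)$ and $\|\nabla_{\y}\widetilde\Psi-\nabla_{\y}\Psi\|=\cO(\sqrt n)$.
\item $0\le C=\cO(n)$, and the initial gap of $\Psi$ at $(\ba_{I_0},\bz)$ is $\cO(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on the convex neighborhood where $\dist(\bu,\cU)<0.01$ and $\|\w\|,\|\y\|<2\rho$. The Gram matrix of $k$ incoherent vectors has norm at most $1+k\mu$. This is at most $2$ whenever $k=\cO(\rho^2)$, and in particular when $k=\cO(n)$.

Suppose that $k$ markers satisfy $|w_\alpha|\ge\kappa$. Then $k\kappa^2\le4\rho^2(1+k\mu)$, and so
\begin{equation}\label{eq:sparse}
\#\{\alpha:|w_\alpha|\ge\kappa\}\le8\rho^2/\kappa^2 .
\end{equation}
Near any point, $W$ involves only these markers. Hence $\nabla W$ is $4$-Lipschitz.

By \eqref{eq:flow}, applied at the nearest point of $\cU$, only $\cO(n)$ nodes have $u_I\ge0.1$, and $0\le1+u_I\le3$ for all $I$. Near any point, $C$ is therefore a sum of $\cO(n)$ nonnegative terms. Each term depends on $\cO(1)$ inner products, and each inner product occurs in $\cO(1)$ terms. The value, gradient, and smoothness constant of each term are $\cO(1)$. With the Gram bound, this shows that $C=\cO(n)$ and that $\nabla C$ is $\cO(1)$-Lipschitz locally, hence on the whole neighborhood.

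(i) A marker $\alpha$ is the first entry of at most $12$ pairs, counted over all gates. By \eqref{eq:sigma} and \eqref{eq:tau}, the gates contribute curvature at most $12\cdot60/3000<1/4$ to $-C$ in the coordinate $y_\alpha$. By \eqref{eq:U} and the definition of $H$, the reward $V_I$ is a maximum of $\frac1{12}$-weakly convex functions of $(y_{I^-},y_{I^+})$. Its coefficient lies in $[0,3]$, and each marker occurs in at most one reward. So the rewards also contribute at most $1/4$. By the Gram bound, the total curvature of $-C$ in $\y$ is at most $2(\frac14+\frac14)=1$, which the term $-\frac12\|\y-\w\|^2$ absorbs.

(ii) For $\Psi$, this follows from the bounds above and $\zeta\le1$. They also apply to $\widetilde\Psi$, because the derivative of $t\mapsto\chi(\zeta t)$ is bounded by one and is $1$-Lipschitz.

(iii) Only the rewards change. The gradient in $\w$ is unaffected. In the gradient in $\bu$, the coefficients of $\cO(n)$ vectors $\ba_I$ change by $\cO(\zeta)$ each. In the gradient in $\y$, the coefficients of $\cO(n)$ vectors $\bb_\alpha$ change by $\cO(1)$ each. The Gram bound gives the claim.

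(iv) The bound on $C$ was shown above. Choosing $\y=\w$ gives $\max_{\y}\Psi(\x,\y)\ge-\cO(n)$ for all $\x$. At $(\ba_{I_0},\bz)$, the maximum is at most $A/2$.
\end{proof}

\subsection{Location of the Stationary Points}
The next lemma is the core of the lower bound. It shows that every approximate solution contains a direction at the last position of the chain.

\begin{lemma}\label{lem:key}
Suppose that $\x=(\bu,\w)\in\cU\times\cB$ and $\y\in\cB$ satisfy
\begin{equation}\label{eq:approx}
\dist\bigl(\bz,\nabla_{\x}\Psi(\x,\y)+N_{\cU\times\cB}(\x)\bigr)\le\frac\kappa2,\qquad
\max_{\y'\in\cB}\Psi(\x,\y')-\Psi(\x,\y)\le\frac{\rho^2}{100}.
\end{equation}
Then $y_{I_0^+}\ge1$.
\end{lemma}
\begin{proof}
Assume that $y_{I_0^+}<1$. We reach a contradiction in four steps.

\emph{Step 1: stationarity in $\w$.}
Taking $\y'=\w$ in \eqref{eq:approx} gives $\frac12\|\y-\w\|^2\le\rho^2/100+\cO(n)$. By \eqref{eq:params}, $\|\y-\w\|\le\rho/4$. For each marker $\beta$, let
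\[
k_\beta=\mathbf 1\{\beta=I_0^-\}+\sum_Ie(u_I)\sum_{\alpha:\,(\alpha,\beta)\in\cP_I}\sigma(y_\alpha).
\]
These numbers are nonnegative and $\cO(1)$, and only $\cO(n)$ of them are nonzero. By \eqref{eq:approx}, there is a multiplier $\nu\ge0$, equal to zero unless $\|\w\|=\rho$, such that
\begin{equation}\label{eq:wstat}
\Bigl\|\y-(1-\nu)\w+\nabla W(\w)-\sum_\beta k_\beta\tau'(w_\beta)\bb_\beta\Bigr\|\le\frac\kappa2 .
\end{equation}
If $\|\w\|=\rho$, take the inner product with $\w$ and use $\langle\nabla W(\w),\w\rangle\ge0$. This gives $\nu\rho\le\rho/4+\cO(\sqrt n)$. Hence $\nu\le1/2$ in all cases.

Now take the inner product of the vector in \eqref{eq:wstat} with a fixed $\bb_\beta$. By \eqref{eq:sparse} and the Cauchy--Schwarz inequality, the coefficients of $\nabla W(\w)=-2\sum_\alpha(-w_\alpha-\kappa)_+\bb_\alpha$ have absolute sum $\cO(\rho^2)$. The markers other than $\beta$ therefore contribute at most $\mu\cdot\cO(\rho^2)\le\kappa/2$. We obtain
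\[
y_\beta\ge(1-\nu)w_\beta+2(-w_\beta-\kappa)_++k_\beta\tau'(w_\beta)-\kappa
\ge\tfrac12|w_\beta|+k_\beta\tau'(w_\beta)-3\kappa .
\]
Separating the cases $|w_\beta|\ge3$ and $|w_\beta|<3$, and using \eqref{eq:tau}, we conclude that
\begin{equation}\label{eq:force}
y_\beta\ge\min\{3/2,\ 4k_\beta\}-3\kappa\qquad\text{for every marker }\beta .
\end{equation}

\emph{Step 2: the gates.}
Call a marker $\alpha$ \emph{high} if $y_\alpha\ge1$, and \emph{low} if $|y_\alpha|\le4\kappa$. By \eqref{eq:force}, the marker $I_0^-$ is high, and $y_\alpha\ge-3\kappa$ for every $\alpha$.

Call a node $I$ \emph{active} if $q_I\ge1/4$. The root is active, and so is every ancestor of an active node. If $I$ is active, then $e(u_I)=1$. In that case \eqref{eq:sigma} and \eqref{eq:force} give
\begin{equation}\label{eq:gate}
y_\beta\ge\min\{1,\ 3y_\alpha-7.5\kappa\}\qquad\text{for all }(\alpha,\beta)\in\cP_I .
\end{equation}
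With $\beta=\alpha$, this shows that each marker of $I$ or of a child of $I$ is high or low. It also shows that $\beta$ is high whenever $\alpha$ is high and $(\alpha,\beta)\in\cP_I$.

Call a node $I$ \emph{good} if $I^-$ is high and $I^+$ is low. By our assumption, the root is good. We record three facts.
\begin{enumerate}[(a)]
\item An active leaf is not good, because $(I^-,I^+)\in\cP_I$.
\item An active internal node has exactly one good child if it is good, and none otherwise. Indeed, among its six markers, those with equal positions have the same status, and a high marker forces all earlier ones to be high. So the statuses at its left end, midpoint, and right end are LLL, HLL, HHL, or HHH.
\item If $\pa(I)$ is active, then $V_I\ge2A$ when $I$ is good, and $V_I=0$ otherwise. This follows from \eqref{eq:U}. A low marker contributes at most $4\kappa c_2=1/2$ in absolute value to the argument of $H$. If $I$ is good, then $V_I\ge3A-2$. If both markers are low, the argument is nonpositive. If $I^+$ is high, it is negative, since $U_{c_2}(1)\ge12c_1^2\ge\sup U_{c_1}$.
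\end{enumerate}

\emph{Step 3: the search path.}
Start at the root, and move to the good child as long as the current node has $q_I\ge1/2$. By (a) and (b), this is always possible. The walk ends at a good node $J\ne I_0$ with $q_J<1/2$. Let $\mathcal A$ consist of $J$ and its ancestors other than $I_0$. Let $\mathcal D$ consist of the nodes disjoint from $J$.

We claim that
\begin{equation}\label{eq:noreward}
V_I=0\qquad\text{for every }I\in\mathcal D\text{ whose parent is active.}
\end{equation}
Otherwise $I$ is good by (c), and all its ancestors are good by (b). The lowest common ancestor of $I$ and $J$ is then an active node with two good children, which contradicts (b).

\emph{Step 4: a descent direction for $\bu$.}
We have $\nabla_{\bu}\Psi=\sum_I(Aq_I-\lambda_I)\ba_I$, where, for $I\ne I_0$,
\[
\lambda_I=e'(u_I)G_I+\varphi(u_{\pa(I)})V_I+\varphi'(u_I)\sum_{I':\,\pa(I')=I}(1+u_{I'})V_{I'} .
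\]
For the root, the middle term is absent. All terms are nonnegative, and $\sum_I\lambda_I=\cO(n)$.

If $I\in\mathcal A$, then $I$ is good and $q_{\pa(I)}\ge1/2$, so $\varphi(u_{\pa(I)})=1$. By (c), $\lambda_I\ge2A$.

Now let $I\in\mathcal D$. The functions $\varphi$ and $\varphi'$ vanish at inactive nodes, so the last two terms of $\lambda_I$ are zero by \eqref{eq:noreward}. The first term is at most $15\cdot10^7$, and it vanishes unless $q_I\ge0.09$. Thus $\lambda_I\le Aq_I/2$.

In the distribution representing $\bu$, move all the mass that lies outside the subtree of $J$ to the node $J$. This gives a point $\bu+\bh\in\cU$, where $\bh=\sum_Ih_I\ba_I$ and
\[
h_I=1-q_I\ \text{ on }\mathcal A,\qquad h_I=-q_I\ \text{ on }\mathcal D,\qquad h_I=0\ \text{ elsewhere.}
\]
Put $S=\sum_Ih_I^2$. Then $S\ge h_J^2\ge1/4$ and $\sum_I|h_I|\le2n$. The bounds on $\lambda_I$ give $(Aq_I-\lambda_I)h_I\le-\frac A2h_I^2$ for every $I$. By incoherence,
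\[
\langle\nabla_{\bu}\Psi,\bh\rangle\le-\frac A2S+\cO(\mu n^2)\le-\frac A4S,\qquad
\|\bh\|^2\le S+4\mu n^2\le2S .
\]
Since $S\ge1/4$, we have $0<\|\bh\|\le3S$, and so $\langle\nabla_{\bu}\Psi,\bh\rangle\le-\frac A{12}\|\bh\|$. On the other hand, $\bu+\bh\in\cU$ and \eqref{eq:approx} imply $\langle\nabla_{\bu}\Psi,\bh\rangle\ge-\frac\kappa2\|\bh\|$. This is the desired contradiction.
\end{proof}

\subsection{Proof of the Lower Bound}
It remains to show that $\widetilde\Psi$ hides the last position, and to rescale. The first part adapts the random-direction argument of \citet{woodworth2016tight} and \citet{carmon2020lower}.

\begin{lemma}\label{lem:hide}
Draw the vectors $\bb_\alpha$ independently and uniformly from $\{\pm N^{-1/2}\}^N$, conditioned on being incoherent. An algorithm that makes at most $M$ queries, each revealing the germ of $\widetilde\Psi$, outputs a feasible point with $y_{I_0^+}\ge1$ with probability at most $2^{-m}$.
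\end{lemma}
\begin{proof}
Fix the random seed of the algorithm. We may assume that it makes exactly $M$ queries, and we regard its output as point number $M+1$. Extend it arbitrarily to transcripts on which it is undefined. We first draw the vectors without conditioning; the formula for $\widetilde\Psi$ still makes sense.

Let $\widetilde\Psi_k$ be the same formula with $\bb_\alpha$ replaced by $\bz$ whenever $\pos(\alpha)>k$. Consider a reference run in which query $t$ is answered from $\widetilde\Psi_{t-1}$. The $t$-th point of this run is independent of all vectors with position at least $t-1$. Note that $\mu\rho<\zeta$. By \eqref{eq:hoeffding} and a union bound, except with probability $32M^2e^{-10n}\le2^{-m-1}$, the $t$-th point satisfies
\begin{equation}\label{eq:blind}
|w_\alpha|<\zeta\quad\text{and}\quad|y_\alpha|<\zeta\qquad\text{whenever }\pos(\alpha)\ge t-1,
\end{equation}
simultaneously for all $t\le M+1$.

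Near a point satisfying \eqref{eq:blind}, the functions $\widetilde\Psi$ and $\widetilde\Psi_{t-1}$ coincide. Indeed, if $\pos(\alpha)\ge t-1$, then $(-w_\alpha-\kappa)_+$, $\chi(y_\alpha)$, and $\sigma(y_\alpha)$ vanish in both. Each remaining gate term has $\pos(\alpha)\le t-2$. It therefore has $\pos(\beta)\le t-1$ and is the same in both.

By induction on $t$, the true run agrees with the reference run on this event. Since $\pos(I_0^+)=M$, its output has $y_{I_0^+}<\zeta<1$. Conditioning on incoherence at most doubles the exceptional probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose
\[
s=\frac{2\ell_0\eps}{\kappa\ell},\qquad
E=\frac{\ell s^2}{\ell_0}=\frac{2\eps s}{\kappa},\qquad
\rho^2=\frac{100\,\eps D}{E}=\frac{50\kappa D}{s}.
\]
Then $E=\Theta(\eps^2/\ell)$ and $\rho^2=\Theta(\ell D/\eps)$. Since $\delta\le\eps$, we have $n\le2c\Lambda\le2c\ell D/\eps$. Hence \eqref{eq:params} holds if $c$ is small, and $N=\cO(n^3\rho^4)=\cO((\ell D/\eps)^5)$.

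Draw $(\bb_\alpha)$ as in Lemma~\ref{lem:hide}, and define
\[
f(\x,\y)=E\,\Psi\Bigl(\frac{\x}s,\frac{\zeta\y}s\Bigr),\qquad
\tilde f(\x,\y)=E\,\widetilde\Psi\Bigl(\frac{\x}s,\frac{\zeta\y}s\Bigr)
\]
on $\cX=s(\cU\times\cB)$ and $\cY=(s/\zeta)\cB$, with $\x^0=s(\ba_{I_0},\bz)$. The diameter of $\cY$ is $2\rho s/\zeta=\rho^2s/(50\kappa)=D$.

By Lemma~\ref{lem:reg}, both functions are $\ell$-smooth, and $f$ is concave in $\y$. The initial gap is $\cO(En)=\cO(c\,\delta^2D/\eps)$. Moreover,
\[
\|\nabla\tilde f-\nabla f\|=\cO\Bigl(\frac Es\,\zeta\sqrt n\Bigr)=\cO\Bigl(\sqrt{\frac{n\eps^3}{\ell D}}\Bigr)=\cO(\sqrt c\,\delta).
\]
For small $c$, these bounds prove (i) and (ii).

Finally, $E/s=2\eps/\kappa$ and $\eps D/E=\rho^2/100$. So a point satisfying \eqref{eq:weak} for $f$ rescales to a point satisfying \eqref{eq:approx}. By Lemma~\ref{lem:key}, the rescaled point has $y_{I_0^+}\ge1$. Lemma~\ref{lem:hide} now gives (iii).
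\end{proof}

\section{Closing Remarks}\label{sec:close}
Up to a constant, $\Lambda$ is the uncertainty $\delta^2/r_{\y}$ left by dual perturbation divided by the progress $\eps^2/\ell$ of one smoothed step. Our results show that this ratio, which first appears as a limitation of one analysis, is the exponent of the problem itself in the range $\delta\le\eps/120$ and $\eps\le\min\{\ell D,\Delta/D\}$.

Several questions remain open. Algorithm~\ref{alg:main} needs randomness to select the next center, and we do not know whether a deterministic method can reach the same exponent. The constants in our two exponents are far apart, and we have not tried to optimize them or the constant $1/120$. It would also be useful to identify structural assumptions, for instance on finite-max problems, under which errors proportional to $\eps$ cost only a polynomial factor.

\appendix
\section{Useful Lemmas}

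\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(i) The function $f(\cdot,\y)$ is $\ell$-weakly convex, so $F(\cdot,\y,\z)$ is $\ell$-strongly convex. Replacing $(\y,\z)$ by $(\y',\z')$ changes its gradient by at most $\ell\|\y-\y'\|+2\ell\|\z-\z'\|$. The minimizer moves by at most $1/\ell$ times this amount.

(ii) A minimum of $r_{\y}$-strongly concave functions is $r_{\y}$-strongly concave. Danskin's theorem gives the gradient. By (i), its Lipschitz constant is at most $\sqrt2\,\ell+r_{\y}\le2\ell$.

(iii) The saddle point exists and is unique because $F$ is strongly convex in $\x$ and strongly concave in $\y$. Since $\|\y\|\le D$ on $\cY$,
\begin{equation}\label{eq:plower}
p(\z)\ge\inf_{\cX}\Phi-\frac{r_{\y}D^2}2+\ell\|\x^\star(\z)-\z\|^2 .
\end{equation}
Also $p(\x^0)\le\Phi(\x^0)$. Hence $p(\x^0)-\inf p\le\bar\Delta$ and $\ell\|\x^\star(\x^0)-\x^0\|^2\le\bar\Delta$. Finally $\x^\star(\x^0)=\x(\y^\star(\x^0),\x^0)$, and (i) gives the bound $R(\z)$.\qed

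\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
(i) With exact gradients, the map $\hat\x\mapsto\x^+$ in \eqref{eq:xplus} is a $\frac23$-contraction with fixed point $\x(\y,\z)$. The oracle error moves its value by at most $\delta/(3\ell)$. After $j$ iterations from $\x^0$, the distance to $\x(\y,\z)$ is therefore at most $(2/3)^jR(\z)+\delta/\ell$. This is at most $2\delta/\ell$ after $\cO(L_{\z})$ iterations, and it remains so after one more. Hence $\|\x^+-\hat\x\|\le4\delta/\ell$. The error in the dual gradient is at most $\delta+\ell\cdot2\delta/\ell=3\delta$.

(ii) Write $\psi=-d(\cdot,\z)$, $\y^\star=\y^\star(\z)$, $L=2\ell$, and $\eta=3\delta$. By (i), we can compute $\nabla\psi$ up to error $\eta$ with $\cO(L_{\z})$ queries. Suppose that $\y_0\in\cY$ and $\|\y_0-\y^\star\|\le R$. Let $\mathcal C$ be the intersection of $\cY$ with the ball of radius $R$ about $\y_0$. We run the accelerated scheme of \citet{auslender2006interior}, with $\bv_0=\y_0$ and $\theta_j=2/(j+2)$:
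\[
\w_j=(1-\theta_j)\y_j+\theta_j\bv_j,\qquad
\bv_{j+1}=\proj_{\mathcal C}\Bigl(\bv_j-\frac{j+1}{2L}\g_j\Bigr),\qquad
\y_{j+1}=(1-\theta_j)\y_j+\theta_j\bv_{j+1},
\]
where $\|\g_j-\nabla\psi(\w_j)\|\le\eta$. Smoothness and convexity give
\[
\psi(\y_{j+1})\le(1-\theta_j)\psi(\y_j)+\theta_j\psi(\y^\star)+\theta_j\langle\nabla\psi(\w_j),\bv_{j+1}-\y^\star\rangle+\frac{L\theta_j^2}2\|\bv_{j+1}-\bv_j\|^2 .
\]
By the projection inequality and $\|\bv_{j+1}-\y^\star\|\le2R$, the inner product is at most
\[
2\eta R+\frac L{j+1}\bigl(\|\bv_j-\y^\star\|^2-\|\bv_{j+1}-\y^\star\|^2-\|\bv_{j+1}-\bv_j\|^2\bigr).
\]
Put $\xi_j=\psi(\y_j)-\psi(\y^\star)-2\eta R$. Since $\theta_j/(j+1)\ge\theta_j^2/2$, we obtain
\[
(j+1)(j+2)\xi_{j+1}\le j(j+1)\xi_j+2L\bigl(\|\bv_j-\y^\star\|^2-\|\bv_{j+1}-\y^\star\|^2\bigr).
\]
Summing shows that after $j=\lceil8\sqrt{L/r_{\y}}\,\rceil$ steps,
\begin{equation}\label{eq:stage}
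\psi(\y_j)-\psi(\y^\star)\le\frac{r_{\y}R^2}{32}+2\eta R .
\end{equation}
If $R\ge32\eta/r_{\y}$, the right side is at most $r_{\y}R^2/8$. Strong convexity then gives $\|\y_j-\y^\star\|\le R/2$, and we restart from $\y_j$ with radius $R/2$. We begin at $\bz$ with $R=D$, and stop after the first stage in which $R<32\eta/r_{\y}$. There are $\cO(L_{\z})$ stages. By \eqref{eq:stage}, the final error is at most $96\eta^2/r_{\y}=\Xi$.\qed

\section{Proof of Proposition~\ref{prop:os}}\label{app:os}
(i) We may take $\delta=c'\eps^2/(\ell D)$. Set $r_{\y}=\eps^2/(8\ell D^2)$, so that $\Xi=\cO(c'^2\eps^2/\ell)$. The points $\prox(\z)$ and $\x^\star(\z)$ minimize two $\ell$-strongly convex functions whose difference lies in $[0,r_{\y}D^2/2]$. Hence $\ell\|\prox(\z)-\x^\star(\z)\|^2\le r_{\y}D^2/2$, that is, $\|\prox(\z)-\x^\star(\z)\|\le\eps/(4\ell)$.

Starting from $\z=\x^0$, compute $\y=\textsc{Dual}(\z)$ and $\hat\x=\textsc{Primal}(\y,\z)$. We have
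\[
\tfrac\ell2\|\x^\star(\z)-\x(\y,\z)\|^2\le F(\x^\star(\z),\y,\z)-d(\y,\z)\le p(\z)-d(\y,\z)\le\Xi .
\]
So $\|\hat\x-\x^\star(\z)\|\le\eps/(32\ell)$ for small $c'$. If $\|\hat\x-\z\|\le\eps/(8\ell)$, then $\z$ is an $\eps$-OS by the triangle inequality. Otherwise
\[
p(\hat\x)\le p(\z)-\ell\|\x^\star(\z)-\z\|^2+\ell\|\x^\star(\z)-\hat\x\|^2\le p(\z)-\frac{\eps^2}{128\ell},
\]
and we repeat with $\hat\x$ as the center. There are $\cO(\ell\Delta/\eps^2)$ rounds. By \eqref{eq:plower}, each moves the center by $\cO(\sqrt{\Delta/\ell})$, so $L_{\z}$ stays logarithmic. By Lemma~\ref{lem:inner}, each round costs $\widetilde\cO(\ell D/\eps)$ queries.

(ii) Let $\cX=\R$, $\cY=[-D/2,D/2]$, $x^0=0$, and $f_\pm(x,y)=\frac{4\eps}D(x\mp\eps/\ell)\,y$. Both functions satisfy the assumptions, with $\Phi_\pm(x)=2\eps|x\mp\eps/\ell|$. Their $\eps$-OS sets are the disjoint intervals $|x\mp\eps/\ell|\le\eps/(2\ell)$. The gradient of $\frac{4\eps}Dxy$ is within $4\eps^2/(\ell D)$ of both $\nabla f_+$ and $\nabla f_-$, so it is a $\delta$-oracle for both. With this oracle, any algorithm succeeds with probability at most $1/2$ on one of the two problems.\qed

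\end{document}
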